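# Randomly Weighted Maximum Likelihood for Interval Censored Data: A Martingale and Exponentially Small Bias

Claude

*Autonomous unpublished manuscript*

**Abstract**

The likelihood for interval censored data is a product of linear functions of the unknown masses. We maximize it without sign constraints on the masses, using case weights that follow a Wright–Fisher diffusion. As long as the maximizer is unique and keeps every factor positive, it is a local martingale, and its quadratic variation is the integrated inverse observed information. This holds for every likelihood with linear factors.

Consequently, averaging the maximizer over Bayesian bootstrap weights removes its bias to all orders. Suppose that leverages are at most $\kappa$, which in balanced problems is of the order of the number of masses, and that $\kappa\log n/n$ is small. Then suitably bounded linear functionals, after truncation, have bias at most $C\exp(-cn/\kappa)$, and the order of the exponent is optimal. Outside an event of small probability the estimate is linear, with a remainder of relative size $(\kappa\log n/n)^{1/2}$ in every norm.

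As an application, suppose that the failure distribution is continuous and strictly increasing and that the inspection times are separated, with intensity bounded above and below. We then obtain efficient estimates of bounded weighted integrals of the distribution function, with valid standard errors and no further smoothness assumptions.

*Keywords:* Bayesian bootstrap; Efficiency; Mixture likelihood; Wright–Fisher diffusion.

## 1 Introduction

A failure time is *interval censored* when we learn only the two consecutive inspections between which it fell. Peto (1973) and Turnbull (1976) estimated its distribution by maximum likelihood and proposed standard errors based on the inverse observed information. Gentleman and Geyer (1993) showed how to recognize the maximum from the Kuhn–Tucker conditions, gave a rank condition for uniqueness, and proved consistency. This leaves the question of how the estimate is centred and spread when there are many masses to estimate.

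For right censored data a martingale answers that question. It gives the exponentially small bias of the Kaplan–Meier estimate and explains Greenwood's formula (Gill, 1980). That martingale runs in the time of the study, and it is lost when intervals overlap. We find another, which runs backwards through the sample size. It requires exponential case weights, and it requires that the sign constraints on the masses be dropped or inactive. Our main result, Theorem 2, uses it to give a finite sample theory with up to the order of $n/\log n$ parameters.

The weights are those of Rubin (1981), used in likelihoods by Newton and Raftery (1994) and for averaging by Clyde and Lee (2001). Jiang (2026) uses Gamma weights to prove sparsity of Gaussian mixture estimates. The martingales of Fong, Holmes and Walker (2023) are different from ours, being built by imputing future data. Negative values have been allowed in emission tomography in order to reduce bias (Van Slambrouck et al., 2015).

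The formula of Cox and Snell (1968) shows that the bias of order $1/n$ vanishes for linear likelihoods. We know of no earlier result on all orders. With $m$ parameters, the general theory of plug-in estimates needs $m^2\ll n$ (Portnoy, 1988), and that of the jackknife needs $m^{3/2}\ll n$ up to logarithms (Lin et al., 2024). Corrections of high order go further in other problems (Liu et al., 2017; Koltchinskii, 2022). Chang and Kuchibhotla (2026) reach $m\log^2n\ll n$ for precision matrices and regression projections. Here no correction term is computed, and the bias is exponentially small.

## 2 The Likelihood

Put mass $p_j$ at $s_j$, where $s_1<\dots<s_m$ and $m\ge2$. For the observed interval $A_i=(L_i,R_i]$, let $\alpha_i$ be the vector with entries $\alpha_{ij}=1\{s_j\in A_i\}$, and let $\eta_i=\alpha_i'p$. Given weights $w_i\ge0$ with sum one, the log likelihood is

$$l_w(p)=\sum_{i:\,w_i>0}w_i\log\eta_i .$$

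Turnbull's estimate maximizes this subject to $\sum p_j=1$ and $p_j\ge0$. The *relaxed estimate* $\hat p(w)$ maximizes it subject only to $\sum p_j=1$ and to $\eta_i>0$ whenever $w_i>0$.

In Sections 2 and 3 the rows $\alpha_i$ may be arbitrary real vectors. The results therefore also cover mixtures with known components and other patterns of incomplete data.

Write $p=p_0+V\theta$, where $p_0$ has sum one and the columns of $V$ are a basis of the vectors with sum zero. The score of observation $i$ is $u_i=V'\alpha_i/\eta_i$, and the relaxed estimate solves

$$\sum_iw_iu_i=0. \tag{1}$$

The observed information is $H=\sum_iw_iu_iu_i'$. Its inverse in the original coordinates, $S=VH^{-1}V'$, does not depend on $V$. The covariance estimate of Peto and Turnbull has the form $S/n$.

### 2.1 An Identity

Let $\Omega$ be the set of weight vectors for which $\hat p(w)$ exists, is unique, and has $\eta_i>0$ for every row, including rows of weight zero. On $\Omega$ the matrix $H$ is nonsingular. By the implicit function theorem, $\Omega$ is open in the simplex, and near each point of $\Omega$ the solution $\theta(w)$ of (1) extends smoothly to real weights.

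Write $\partial_i=\partial/\partial w_i$. Since $\partial_iu_k=-u_k(u_k'\partial_i\theta)$, differentiating (1) once gives

$$\partial_i\theta=H^{-1}u_i. \tag{2}$$

Differentiating it twice gives

$$H\,\partial_i^2\theta=2\sum_kw_ku_k\,(u_k'H^{-1}u_i)^2-2u_i\,(u_i'H^{-1}u_i).$$

Multiply by $w_i$ and sum over $i$. Because $\sum_iw_i(u_k'H^{-1}u_i)^2=u_k'H^{-1}u_k$, the two terms cancel, and

$$\sum_iw_i\,\partial_i^2\theta=0. \tag{3}$$

### 2.2 The Martingale

The Wright–Fisher diffusion $w(t)$ is the continuous strong Markov process on the simplex with generator

$$\mathcal L=\tfrac12\sum_iw_i\partial_i^2-\tfrac12\sum_{i,k}w_iw_k\,\partial_i\partial_k$$

(Ethier and Kurtz, 1986, Theorem 8.2.8). Its coordinates are martingales, so a coordinate that reaches zero stays there. For smooth $f$, the quadratic variation of $f(w(t))$ grows at rate

$$\sum_iw_i(\partial_if)^2-\Big(\sum_iw_i\partial_if\Big)^2. \tag{4}$$

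Rescaling $w$ does not change the solution of (1), so the second part of $\mathcal L$ annihilates $\theta$. By (3), so does the first. Itô's formula, together with (1), (2) and (4), now proves the following.

**Theorem 1** *For any fixed rows, $\mathcal L\hat p=0$ on $\Omega$. Until $w(t)$ leaves $\Omega$, the process $\hat p(w(t))$ is a continuous local martingale with matrix quadratic variation $\int_0^tS(w(r))\,dr$.*

The identity also applies locally to Turnbull's estimate. Suppose that the weights are positive, that no $p_j$ vanishes together with its Lagrange multiplier, and that the columns with zero multiplier are linearly independent. The last requirement is the uniqueness condition of Gentleman and Geyer. For nearby weights, Turnbull's estimate is then the relaxed estimate for those columns, and so it has no drift.

The link with sampling is a classical property of the diffusion (see Kimura, 1955, and Littler, 1975). A proof is included in Appendix A. Recall that the uniform law on the simplex is the law of the Bayesian bootstrap weights.

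**Lemma 1** *Start the diffusion from the uniform law on the simplex with $N$ coordinates. Let $\tau_k$ be the first time that at most $k$ coordinates are positive. At time $\tau_k$ the positive coordinates form a uniformly random set of size $k$, and given this set their values are uniform on the simplex. The times $\tau_{k-1}-\tau_k$ are independent and exponential, with rates $\binom k2$.*

Thus the diffusion turns a weighted sample into a smaller weighted sample of the same kind. One consequence is that the jackknife estimate of bias is exactly zero.

**Corollary 1** *Suppose that $\{p:\sum p_j=1,\ \eta_i>0\text{ for all }i\}$ is nonempty and bounded, and is unchanged by deleting any one of the $n$ rows. Then the Bayesian bootstrap mean of $\hat p$ equals the average of the $n$ Bayesian bootstrap means obtained by deleting one row.*

Indeed, $\Omega$ then contains every $w$ with at most one zero coordinate. Hence $\hat p(w(t))$ is a bounded martingale up to $\tau_{n-1}$, and optional stopping gives the result.

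## 3 Bias

Now let $\alpha_1,\dots,\alpha_n$ be independent copies of a random vector $\alpha$. Let $p_0$ have sum one, with $\alpha'p_0>0$ almost surely. Assume that the score $u=V'\alpha/\alpha'p_0$ has mean zero and a finite, nonsingular covariance matrix. The model need not be correct. If it is, and the true masses are positive, they satisfy the mean zero condition under any noninformative censoring. Put

$$\Sigma=V(E\,uu')^{-1}V',\qquad \varphi(\alpha)=\Sigma\alpha/\alpha'p_0 .$$

Then $\varphi$ has mean zero and covariance $\Sigma$. In a correct model, $\Sigma/n$ is the Cramér–Rao bound.

Our only further assumption is a bound on the leverage:

$$\alpha'\Sigma\alpha\le\kappa\,(\alpha'p_0)^2\quad\text{almost surely}. \tag{5}$$

The ratio $\alpha'\Sigma\alpha/(\alpha'p_0)^2$ has mean $m-1$, so $\kappa\ge m-1$.

Draw $B$ independent Bayesian bootstrap weight vectors $W^{(b)}$, and set

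$$\hat p^{(b)}=\hat p(W^{(b)}),\qquad S^{(b)}=S(W^{(b)}),\qquad \bar p=\frac1B\sum_b\hat p^{(b)},\qquad \bar W=\frac1B\sum_bW^{(b)}.$$

The following theorem is proved in Appendix A. We have not tried to make its constants small.

**Theorem 2** *Assume (5). Let $n\ge2$ and $x\ge\log n$, and suppose that $\epsilon=50(\kappa x/n)^{1/2}\le1/10$. Fix a set $\mathcal V$ of at most $n$ vectors. On a suitably enlarged probability space there are an event $\mathcal G$ with $P(\mathcal G)\ge1-Be^{-x}$ and a random vector $\Delta$ with the following properties.*

*(a) On $\mathcal G$ every $\hat p^{(b)}$ exists and is unique, and*

$$\bar p=p_0+\sum_{i=1}^n\bar W_i\,\varphi(\alpha_i)+\Delta .$$

*(b) With $Z\sim N(0,\Sigma)$, every convex function $\Phi$ satisfies*

$$E\,\Phi(\Delta)\le E\,\Phi\big(24\,\epsilon\,Z/\sqrt n\big).$$

*(c) On $\mathcal G$, for every $b$ and every $v\in\mathcal V$,*

$$|v'(\hat p^{(b)}-p_0)|\le50\,(x\,v'\Sigma v/n)^{1/2},\qquad (1-4\epsilon)\Sigma\preceq S^{(b)}\preceq(1+4\epsilon)\Sigma .$$

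Taking $\Phi$ linear shows that $E\Delta=0$ exactly. Taking $\Phi$ to be any norm shows that the expected norm of $\Delta$ is at most $24\epsilon$ times that of the Gaussian error $Z/\sqrt n$.

**Corollary 2** *Assume (5), with $n\ge2$ and $\kappa\log n\le c_0n$, where $c_0=4\cdot10^{-6}$. Let $|v'p_0|\le1$ and $v'\Sigma v\le\kappa$. Let $T$ be the average of the numbers $v'\hat p^{(b)}$, where any that is undefined or outside $[-2,2]$ is replaced by zero. Then, for a universal constant $C$,*

$$|ET-v'p_0|\le C\exp\{-c_0n/(2\kappa)\}.$$

*Proof.* The expectation does not depend on $B$, so take $B=1$, $x=c_0n/\kappa$ and $\mathcal V=\{v\}$. Let $Y$ be $v'$ applied to the right side of (a). Then $EY=v'p_0$ and $EY^2$ is bounded by a universal constant. By (c), $T=Y$ on $\mathcal G$. Apply the Cauchy–Schwarz inequality on the complement of $\mathcal G$. ∎

**Corollary 3** *Consider any sequence of models satisfying (5) with $\kappa\log n/n\to0$. Let $B\to\infty$ with $B\le n$. For any sequence of vectors $v$ with $v'\Sigma v>0$,*

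$$v'(\bar p-p_0)=\frac1n\sum_iv'\varphi(\alpha_i)+o_P\{(v'\Sigma v/n)^{1/2}\},\qquad \frac{\sqrt n\,v'(\bar p-p_0)}{(v'S^{(1)}v)^{1/2}}\Rightarrow N(0,1).$$

*Proof.* Take $x=3\log n$. The sum $\sum_i(\bar W_i-1/n)v'\varphi(\alpha_i)$ has mean square at most $v'\Sigma v/(nB)$, and (b) controls $v'\Delta$. Since $(v'\varphi)^2\le\kappa\,v'\Sigma v$ and $\kappa/n\to0$, Lindeberg's condition holds. The standard error is handled by (c). ∎

Suppose that $p_0$ is positive and that $\kappa$ also satisfies $\Sigma_{jj}\le\kappa p_{0j}^2$ for all $j$. Applying (c) to the coordinate vectors shows that every replicate is positive on $\mathcal G$. It is then Turnbull's estimate for its weights.

For example, suppose that the rows are nonnegative and that each point $s_j$ is observed alone with probability at least $\pi_0$. For $h$ with sum zero,

$$E(\alpha'h/\alpha'p_0)^2\ge\pi_0\max_j(h_j/p_{0j})^2,$$

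so $\kappa=1/\pi_0$ meets both requirements. The averaged Turnbull estimate therefore obeys Corollary 3 when $n\pi_0/\log n\to\infty$.

The restriction on $\kappa\log n/n$ in Theorem 2 has the right order for this estimate. With exact observations on $m$ equally likely points, $\kappa=m-1$. The relaxed estimate exists only when every point has been seen, which takes about $m\log m$ observations.

The order of the exponent in Corollary 2 cannot be improved by any estimate that does not know the inspection process.

**Proposition 1** *There are universal constants $c,C>0$ with the following property. Let $k\ge8$, and let $T$ be any estimate of $p_1$ with $|T|\le2$. Then in some correct interval censoring model with $m=2$, satisfying (5) with $\kappa=k$, the bias of $T$ is at least $ce^{-Cn/k}$ in absolute value.*

*Proof.* Inspect each individual once, between $s_1$ and $s_2$, with probability $q$, and otherwise not at all. For $p_1\in\{1/3,2/3\}$ and $q\in I=[2/k,4/k]$, the largest leverage is $2/q\le k$. Let $\beta$ be the supremum of the absolute bias over these models.

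The function $D(q)=E_{2/3,q}T-E_{1/3,q}T-1/3$ is a polynomial. It has $D(0)=-1/3$ and $|D|\le2\beta$ on $I$. For complex $q$ with $|q|\le5/k$,

$$|D(q)|\le4(|q|+|1-q|)^n+1/3\le5e^{10n/k}.$$

Let $\omega>0$ be the harmonic measure of $I$, seen from zero, in this disc slit along $I$. By scaling, $\omega$ is a universal constant. Since $\log|D|$ is subharmonic, $1/3\le(2\beta)^\omega(5e^{10n/k})^{1-\omega}$. ∎

## 4 Efficiency

We return to continuous time. Let the failure time have distribution function $F_0$, with $F_0(0)=0$. Independently of it, each individual has a random number $k$ of inspections $t_1<\dots<t_k$ in a window $[a,b)$, where $0<a<b<\infty$. Put $t_0=0$ and $t_{k+1}=\infty$. Only the interval containing the failure is recorded.

We assume the following for some $c>0$.

1. $F_0$ is continuous on $[a,b]$.
2. The inspections are separated: almost surely, $F_0(t_j)-F_0(t_{j-1})\ge c$ for $j=1,\dots,k+1$.
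3. The measure $\Lambda$ giving the expected number of inspections in a set has a density between $c$ and $1/c$ on $[a,b)$.

The joint law of the inspections is otherwise arbitrary and unknown. It may be singular.

For $g\in L_2[a,b]$, set $g(0)=g(\infty)=0$ and write $g(A)=g(R)-g(L)$. The information is the form

$$\mathcal E(g,h)=E\{g(A)h(A)/F_0(A)^2\}.$$

Appendix B shows that it is equivalent to the $L_2$ inner product. So for each bounded $v$ there is a unique $g_v$ with $\mathcal E(g_v,h)=\int_a^bvh$ for all $h$.

Take $m=\lfloor n/\log^2n\rfloor$ equally spaced points from $s_1=a$ to $s_m=b$, and let $F_p(t)=\sum_{s_j\le t}p_j$. Let $\bar F=F_{\bar p}$, with $B\to\infty$ and $B\le n$. Let $\hat\sigma^2(v)$ be the variance that $S^{(1)}$ assigns to the linear functional $p\mapsto\int_a^bvF_p$. The next theorem is proved in Appendix B.

**Theorem 3** *Under Assumptions 1–3, the following hold.*

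*(a) For every bounded measurable $v$,*

$$\sqrt n\int_a^bv\,(\bar F-F_0)=\frac1{\sqrt n}\sum_{i=1}^n\frac{g_v(A_i)}{F_0(A_i)}+o_P(1)\ \Rightarrow\ N\{0,\mathcal E(g_v,g_v)\},$$

*and $\hat\sigma^2(v)\to\mathcal E(g_v,g_v)$ in probability. If $F_0$ is strictly increasing on $[a,b]$, this variance is the information bound, even when the inspection process is known.*

*(b) For any intervals $U_n\subset[a,b]$ with $n|U_n|/\log^4n\to\infty$,*

$$\sqrt n\int_{U_n}(\bar F-F_0)\Big/\hat\sigma(1_{U_n})\Rightarrow N(0,1),$$

*and $\hat\sigma^2(1_{U_n})=O_P(|U_n|)$.*

For $a<t<b$, the value $F_0(t)$ lies between its averages over $[t-h,t]$ and $[t,t+h]$. Part (b) therefore gives asymptotically conservative confidence limits for $F_0(t)$. With $h=n^{-1/3}$, their distance apart is $O_P(n^{-1/3})$ if $F_0$ is Lipschitz near $t$.

The closest earlier results are those of Geskus and Groeneboom (1997, 1999). They prove efficiency of Turnbull's estimate for two inspections, under smoothness conditions on $F_0$, the inspection density and the functional. Their later paper allows inspections that are not separated, which we do not.

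Under our assumptions the sign constraints must be given up. Suppose that $F_0$ is constant on $[t-h,t+h]\subset[a,b]$, and let $v$ be $-1$ on the left half of this interval, $1$ on the right half, and zero elsewhere. Every nondecreasing estimate $F$ has $\int vF\ge0=\int vF_0$, so none can have the limit in (a).

## 5 Computation

The relaxed problem needs no search for the support. Its only stationary points are maxima, so Equation 1 and the inequalities $\eta_i>0$ certify a solution. In the coordinates $F_p(s_j)$, the matrix $H$ is a weighted graph Laplacian with at most $n$ edges. It is therefore sparse, which suits a damped Newton iteration, and $v'Sv$ costs one further linear solve.

Existence can be checked before any weights are drawn. Let $\mathbf A$ be the matrix with rows $\alpha_i'$, and suppose that some $p$ with sum one has all $\eta_i>0$. For positive weights, there is a unique maximizer exactly when no nonzero $h$ with sum zero has $\mathbf Ah\ge0$.

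For interval data, take vertices $0,\dots,m$, and draw an arrow from $j$ to $k$ for each row covering exactly $s_{j+1},\dots,s_k$. The condition says that every vertex lies on a directed path from $0$ to $m$. To see this, note that $\mathbf Ah\ge0$ means that the partial sums of $h$ never decrease along an arrow. They vanish at $0$ and $m$, and hence on every such path. If some interior vertices cannot be reached from $0$, give them partial sum $-1$ and the others zero. If some cannot reach $m$, use $+1$ in the same way.

## 6 Examples

First take right censored data in which every $s_j$ is observed as a failure. The relaxed estimate is the weighted product limit estimate. Its factors are independent beta variables whose means are the unweighted factors, so its bootstrap mean is the Kaplan–Meier estimate (Lo, 1993). Thus $\bar p$, as $B\to\infty$, extends that estimate to overlapping intervals.

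For a nonlinear check on Corollary 1, let five individuals be tested at one time, with $p$ the probability of earlier failure. Four receive a perfect test, and two of them have failed. The fifth is positive on an imperfect test, a result twice as likely after failure as before. The likelihood is proportional to $p^2(1-p)^2(1+p)$.

If the three kinds of factor have total weights $w_1,w_2,w_3$, then $\hat p$ is the positive root of $y^2+(w_2-w_3)y-w_1$. When the factors occur $n_1,n_2,n_3\ge1$ times, a change of variables (Anderson, 1991) shows that the two roots have density proportional to

$$(y_2-y_1)\prod_{k=1}^2|y_k|^{n_1-1}(1-y_k)^{n_2-1}(1+y_k)^{n_3-1},\qquad -1<y_1<0<y_2<1 .$$

Integration gives Table 1. The first and last lines agree for the bootstrap mean, but not for the unweighted estimate.

Table 1: Estimates Before and After Deleting One Observation

| Sample | Unweighted estimate | Bootstrap mean |
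|---|---|---|
| All five | 0.5403 | 13/24 |
| Delete a factor $p$ (two ways) | 0.3904 | 19/48 |
| Delete a factor $1-p$ (two ways) | 0.7071 | 17/24 |
| Delete the factor $1+p$ | 0.5000 | 1/2 |
| Average over the five deletions | 0.5390 | 13/24 |

## A Proof of Theorem 2

### A.1 Proof of Lemma 1

Let $U$ be the uniform law on the simplex with $k$ coordinates, let $U'$ be the average of the uniform laws on its facets, and let $\lambda=\binom k2$. For a monomial $w^r$ of degree $s$,

$$\mathcal Lw^r=\sum_i\binom{r_i}2w^{r-e_i}-\binom s2w^r,\qquad \int w^r\,dU=\frac{(k-1)!\prod r_i!}{(k+s-1)!}.$$

If $z$ of the exponents vanish, these formulas give

$$\int\mathcal Lw^r\,dU=\tfrac12\{z(k+s-1)-k(k-1)\}\int w^r\,dU,\qquad \int w^r\,dU'=\frac{z(k+s-1)}{k(k-1)}\int w^r\,dU .$$

Hence every polynomial $f$ satisfies

$$\int\mathcal Lf\,dU=\lambda\Big(\int f\,dU'-\int f\,dU\Big). \tag{6}$$

Start the diffusion from $U$, and let $\tau$ be the time at which it reaches the boundary. The polynomials of bounded degree that are divisible by $\prod w_i$ form a finite dimensional space invariant under $\mathcal L$. For these, (6) gives $Ef(w(t))=e^{-\lambda t}\int f\,dU$.

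Such polynomials vanish along the path after $\tau$, and they determine measures on the open simplex. Therefore

$$P\{\tau>t,\ w(t)\in\cdot\,\}=e^{-\lambda t}U.$$

So $\tau$ is exponential, and by the Markov property it is independent of $w(\tau)$. For any polynomial $f$, Dynkin's formula and (6) give

$$Ef(w(\tau))=\int f\,dU+\lambda^{-1}\int\mathcal Lf\,dU=\int f\,dU'.$$

On a facet the process is the same diffusion with one coordinate fewer. Induction and the strong Markov property finish the proof. ∎

### A.2 Two Comparisons

Write $X\le_{cx}Y$ if $E\Phi(X)\le E\Phi(Y)$ for every convex $\Phi$. Let $Z_0$ be standard normal in $\mathbb R^d$. Both facts below are standard; the first is in the spirit of Hajek (1985).

**Lemma 2** *(i) If $M$ is a continuous martingale with $M_0=0$ and $\langle M\rangle_\infty\preceq s^2I$, then $M_\infty\le_{cx}sZ_0$.*

*(ii) If $EX=0$ and $|X|\le r$, then $X\le_{cx}2drZ_0$.*

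*Proof.* For (i), take $Z_0$ independent of $M$ and put $Y=M_\infty+(s^2I-\langle M\rangle_\infty)^{1/2}Z_0$. By Novikov's criterion, $Ee^{a'Y}=e^{s^2|a|^2/2}$ for every $a$. Thus $Y\sim N(0,s^2I)$. Since $E(Y\mid M)=M_\infty$, Jensen's inequality applies.

For (ii), $X$ is the average of the $d$ vectors $dX_ke_k$. Each of them is dominated in the convex order by $dr\,\mathrm{sign}(Z_{0k})e_k$. This vector is the conditional mean of $dr\sqrt{\pi/2}\,Z_0$ given that sign. ∎

### A.3 The Main Argument

Let $d=m-1$. Choose $V$ so that $z=V'\alpha/\alpha'p_0$ has covariance $I$. Then

$$Ez=0,\qquad |z|^2\le\kappa,\qquad \Sigma=VV',\qquad \varphi=Vz .$$

Up to a constant, the log likelihood is $\sum w_i\log(1+z_i'\theta)$. The hypotheses imply $1\le d\le\kappa\le n\le e^x$ and $12\le x\le n/8$. We first treat $B=1$.

**Step 1: A much larger sample.** Put $N=\lceil e^{30x}\rceil$ and $\delta=e^{-10x}$. Take $N$ independent rows and an independent Wright–Fisher diffusion started from the uniform law. By Lemma 1, the rows that survive at $\tau_n$, with their weights, are distributed as our sample with its bootstrap weights.

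Define

$$\bar z_t=\sum_iw_i(t)z_i,\qquad J_t=\sum_iw_i(t)z_iz_i',\qquad \theta_t=\theta(w(t)).$$

For each $v\in\mathcal V$ with $V'v\ne0$, append the vector $\sqrt\kappa\,V'v/|V'v|$ to the list of the $z_i$, with weight always zero. The list has at most $2e^{30x}$ members.

Let $\mathcal G_0$ be the event that $|\bar z_0|\le\delta$ and $\|J_0-I\|\le\delta$. Since $E\sum w_i(0)^2\le2/N$, Chebyshev's inequality, using the Frobenius norm for $J_0$, gives

$$P(\mathcal G_0^c)\le2(d+\kappa d)/(N\delta^2)\le4e^{-8x}.$$

We have $\log(1+y)\le y-y^2/3$ for $|y|\le1/2$. So on $\mathcal G_0$ the log likelihood at time zero is negative on the sphere $|\theta|=4\delta$, and it is zero at the centre. By strict concavity, $w(0)\in\Omega$ and $|\theta_0|\le4\delta$. In particular $\max_i|z_i'\theta_0|\le\epsilon/2$. Also $\delta\le\epsilon/2$.

**Step 2: Stopping.** On $\mathcal G_0$, let $\sigma$ be the smallest of $\tau_n$, $4/n$, and the first time at which

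$$\max_i|z_i'\theta_t|\ge\epsilon\quad\text{or}\quad\|J_t-I\|\ge\epsilon .$$

Off $\mathcal G_0$, put $\sigma=0$.

The weights in $\Omega$ for which both quantities are at most $\epsilon$ form a compact set. Indeed, on this set $(1-\epsilon)|\theta|^2\le\theta'J\theta\le\epsilon^2$, and any limit point solves (1) with positive factors and nonsingular $H$. Thus, on $\mathcal G_0$, the diffusion remains in $\Omega$ up to and including $\sigma$.

During this time,

$$\frac{1-\epsilon}{(1+\epsilon)^2}I\preceq H\preceq\frac{1+\epsilon}{(1-\epsilon)^2}I,\qquad\text{so}\qquad\|H^{-1}-I\|\le4\epsilon . \tag{7}$$

**Step 3: Early stopping is rare.** Condition on the rows and on $w(0)$, and work on $\mathcal G_0$. By Theorem 1 and (7), each $z_i'\theta_{t\wedge\sigma}$ is a martingale with total quadratic variation at most $8\kappa/n$. The exponential martingale inequality bounds the probability that it moves by $\epsilon/2$ by

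$$2\exp\{-n\epsilon^2/(64\kappa)\}\le2e^{-39x}.$$

The union over the list has probability at most $4e^{-9x}$.

For $J_t$ we use the trace exponential method (see Tropp, 2012). For symmetric $X$ and $Y$, the second derivative of $\mathrm{tr}\,e^{X+sY}$ at $s=0$ is at most $\mathrm{tr}(e^XY^2)$. This follows on diagonalizing $X$ and using $(e^y-e^{y'})/(y-y')\le(e^y+e^{y'})/2$.

The function $f(w)=\mathrm{tr}\exp\{\lambda(J-I)\}$ is convex. Hence, before $\sigma$,

$$\mathcal Lf\le\tfrac12\sum_iw_i\partial_i^2f\le\tfrac12\lambda^2\kappa\|J\|f\le\lambda^2\kappa f .$$

So $e^{-\lambda^2\kappa t}f(w(t))$, stopped at $\sigma$, is a supermartingale. It starts at no more than $de^{|\lambda|\epsilon/2}$. Taking $\lambda=\pm n\epsilon/(16\kappa)$ shows that $\|J_\sigma-I\|\ge\epsilon$ has probability at most $2de^{-39x}$.

Finally, remove the conditioning and use Lemma 1 with $s=n^2/4$. The rates are at least $2s$, and their reciprocals sum to less than $2/n$. Since $-\log(1-y)\le3y/2$ for $0\le y\le1/2$, we get $Ee^{s\tau_n}\le e^{3s/n}$. Therefore

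$$P(\tau_n>4/n)\le e^{-n/4}\le e^{-2x}.$$

**Step 4: The remainder.** On $\mathcal G_0$ define

$$M_t=(\theta_{t\wedge\sigma}-\bar z_{t\wedge\sigma})-(\theta_0-\bar z_0),$$

and put $M=0$ elsewhere. This is a martingale by Theorem 1. By (2), for any vector $a$,

$$\partial_i\,a'(\theta-\bar z)=\frac{(H^{-1}a-a)'z_i-(a'z_i)(z_i'\theta)}{1+z_i'\theta}.$$

By (7), the weighted root mean square of these derivatives is at most

$$5\epsilon|a|(1+\epsilon)^{1/2}/(1-\epsilon)\le6\epsilon|a|.$$

Equation 4 and $\sigma\le4/n$ now give $\langle M\rangle_\infty\preceq144\epsilon^2I/n$. By Lemma 2(i),

$$M_\infty\le_{cx}12\epsilon Z_0/\sqrt n .$$

It remains to centre the very small initial error $X_0=(\theta_0-\bar z_0)1_{\mathcal G_0}$, which satisfies $|X_0|\le5\delta$. Let $\xi$ be an independent Bernoulli variable with mean $e^{-2x}$, and put $X=X_0-\xi e^{2x}EX_0$. Then $EX=0$ and $|X|\le10e^{-8x}$. By Lemma 2(ii), $X\le_{cx}12\epsilon Z_0/\sqrt n$ as well.

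Set $\Delta=V(X+M_\infty)$. Since $\Phi(y+y')\le\{\Phi(2y)+\Phi(2y')\}/2$, part (b) follows.

**Step 5: Conclusion.** Let $\mathcal G=\mathcal G_0\cap\{\sigma=\tau_n\}\cap\{\xi=0\}$. The preceding bounds give

$$P(\mathcal G^c)\le4e^{-8x}+4e^{-9x}+2e^{-38x}+2e^{-2x}\le e^{-x}.$$

On $\mathcal G$, the point $p_0+V\theta_{\tau_n}$ is the unique relaxed estimate for the survivors, and $\theta_{\tau_n}=\bar z_{\tau_n}+X+M_\infty$. This is (a). Part (c) follows from the appended vectors and (7).

For general $B$, take $B$ copies of the weights, the remainder and the indicator of $\mathcal G$, conditionally independent given the $n$ surviving rows. The weights are independent of those rows, so the copies have the required joint law. Intersect the events and average the remainders. Convexity preserves (b). ∎

## B Proof of Theorem 3

Constants $C$ depend only on $c$, $a$ and $b$. Let $\nu$ be the expected counting measure of the intervals $(t_{j-1},t_j]$. The observed interval has law $F_0(A)\,\nu(dA)$. Within the window, the left and right endpoints both have intensity $\Lambda$, and so $\int g(A)\,d\nu=0$ for every $g\in L_2[a,b]$.

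**The information.** Along one inspection sequence, the Cauchy–Schwarz inequality bounds each $g(t_j)^2$ by $\sum_Ag(A)^2/F_0(A)$. There are at most $1/c$ inspections. For the other direction, use $g(A)^2\le2g(L)^2+2g(R)^2$. Taking expectations,

$$c^2\|g\|_2^2\le\mathcal E(g,g)\le4c^{-2}\|g\|_2^2 . \tag{8}$$

**A maximum principle.** Let $I_j=[s_j,s_{j+1})$. By a step function we mean one that is constant on each $I_j$. Let $\omega$ be the largest oscillation of $F_0$ on a cell. Since $\omega\to0$, we may assume $\omega\le c/2$. Then no interval has both endpoints in the same cell.

For a function $\gamma(A)$ with $0<c_1\le\gamma\le c_2$, define an operator on step functions by

$$(T_\gamma g)_j=\Lambda(I_j)^{-1}\int1_{I_j}(A)\,g(A)\,\gamma(A)\,d\nu,\qquad 1_{I_j}(A)=1_{I_j}(R)-1_{I_j}(L).$$

Then $T_\gamma=D(I-K)$, where $D$ is diagonal with entries in $[2c_1,2c_2]$ and $K$ is the transition matrix of the following chain. From cell $j$, choose an interval with an endpoint in $I_j$, with probability proportional to $\gamma\,d\nu$, and move to the cell of its other endpoint. The chain is killed at $0$ and $\infty$.

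Each move is to the right with probability at least $c_1/(2c_2)$. Such a move either kills the chain or raises $F_0(s_j)$ by at least $c/2$. With $r=\lceil2/c\rceil+1$, it follows that $\|K^r\|_\infty\le1-\{c_1/(2c_2)\}^r$. Hence

$$\|T_\gamma^{-1}\|_\infty\ \text{ is bounded in terms of }c,\ c_1,\ c_2\text{ only}. \tag{9}$$

**The target on the grid.** Let $F_m$ equal $F_0(s_j)$ on $I_j$, zero at $0$, and one at $\infty$. For a step function $F$ with these same end values, the normalized expected score is

$$\Psi(F)_j=\Lambda(I_j)^{-1}\int1_{I_j}(A)\{F_0(A)/F(A)-1\}\,d\nu .$$

We have $\|\Psi(F_m)\|_\infty\le C\omega$. The derivative of $\Psi$ at $F$ is $-T_\gamma$ with $\gamma=F_0(A)/F(A)^2$. In the supremum operator norm, this derivative is Lipschitz near $F_m$, uniformly in $m$.

Let $T$ be this operator $T_\gamma$ at $F=F_m$. By (9), for large $m$ the map $F\mapsto F+T^{-1}\Psi(F)$ is a contraction of a ball of radius $C\omega$ about $F_m$. Its fixed point $F^*$ has $\Psi(F^*)=0$ and $F^*(A)\ge c/2$.

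Take $p_0$ in Section 3 to be the masses of $F^*$. The information form there is

$$\mathcal J(g,h)=E\{g(A)h(A)/F^*(A)^2\},$$

and $\mathcal J(g,g)=\{1+O(\omega)\}\mathcal E(g,g)$ uniformly in $g$. For step functions, (8) gives

$$\{g(A)/F^*(A)\}^2\le C\|g\|_\infty^2\le Cm\|g\|_2^2\le Cm\,\mathcal J(g,g).$$

So (5) holds with $\kappa=Cm$, and Corollary 3 applies.

**The approximation error.** Given a bounded $v$, let the step function $g$ satisfy

$$\int\frac{g(A)h(A)}{F^*(A)}\,d\nu=\int_a^bvh$$

for all step functions $h$. By (9), $\|g\|_\infty\le C\|v\|_\infty$. Take $h=F^*-F_m$ and use $\Psi(F^*)=0$ to obtain

$$\int_a^bv\,(F^*-F_m)=\int\frac{g(A)\{F_0(A)-F_m(A)\}}{F^*(A)}\,d\nu .$$

Monotonicity gives $\int_a^b|F_0-F_m|\le C/m$. Therefore

$$\Big|\int_a^bv\,(F^*-F_0)\Big|\le C\|v\|_\infty/m . \tag{10}$$

**Part (a).** The influence function in Corollary 3 is $g_{v,m}(A)/F^*(A)$, where the step function $g_{v,m}$ satisfies $\mathcal J(g_{v,m},h)=\int vh$ for all step functions $h$. Let $\tilde g$ be the step function of cell averages of $g_v$, so that $\tilde g\to g_v$ in $L_2$. Uniformly over step functions $h$,

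$$\mathcal J(g_{v,m}-\tilde g,h)=\mathcal E(g_v,h)-\mathcal J(\tilde g,h)=o(1)\|h\|_2 .$$

Taking $h=g_{v,m}-\tilde g$ shows that $g_{v,m}\to g_v$ in $L_2$. The influence function thus converges in mean square to $g_v(A)/F_0(A)$, and both have mean zero. Together with (10), $\sqrt n/m\to0$ and Theorem 2(c), this proves the expansion and the convergence of $\hat\sigma^2(v)$.

For the information bound, let $\phi$ be smooth with $\phi(0)=\phi(1)=0$, and put $g=\phi\circ F_0$. Then $F_0+sg$ is a distribution function for small $|s|$. This submodel leaves the inspection process unchanged and has score $g(A)/F_0(A)$. Along it the functional has derivative $\int vg=\mathcal E(g_v,g)$.

When $F_0$ is strictly increasing on $[a,b]$, these $g$ are dense in $L_2[a,b]$, because $0<F_0(a)<F_0(b)<1$ by Assumptions 1–3. Hence $g_v(A)/F_0(A)$ lies in the closed span of the scores and is the efficient influence function.

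**Part (b).** The variance in Corollary 3 is the supremum of $(\int_{U_n}g)^2/\mathcal J(g,g)$ over nonzero step functions $g$. By (8), it is at most $C|U_n|$. Taking $g$ to be the indicator of the cells contained in $U_n$ shows that it is at least $|U_n|/C$ for large $n$.

By (10), the ratio of the approximation error to the standard error is at most

$$\frac Cm\Big(\frac n{|U_n|}\Big)^{1/2}=O\Big\{\frac{\log^2n}{(n|U_n|)^{1/2}}\Big\}\to0 .$$

Corollary 3 and Theorem 2(c) complete the proof. ∎
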